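# Near-optimal Error Rates for Model-based Policy Evaluation in Networked Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based control of a large network requires predicting the return of an updated policy from inexact local models and from trajectories of the previous policy. Existing guarantees for branched rollouts add a term for the model error $\varepsilon_m$ to a term for the policy shift $\varepsilon_\pi$. Here we determine how far any method can improve on them. We consider independent local transitions, finite state spaces of unrestricted size, and updates that change each action probability by a factor within $1\pm2\varepsilon_\pi$. Suppose the degree is at most $b+1\ge3$, the discount factor is $\gamma>1/b$, and the number $N$ of trajectories exceeds a fixed polynomial in $1/\varepsilon_\pi$ and $1/\varepsilon_m$. The worst-case error of the best estimator over these networks is then $K^{-\beta}$, up to powers of $\log K$, where

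$$K=\frac{\log N}{\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}},\qquad \beta=\frac{\log(1/\gamma)}{\log b}.$$

The lower bound holds even when the data are collected with uniformly random binary actions. For a single joint decision of $n$ agents, we find the exponent of the sample complexity up to a constant factor: it is $n\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}$.

## Introduction

Interaction with a traffic network or a power grid is expensive, so it is attractive to test a policy update in a learned model. Ma, Li, Du, Dong and Yang[1] developed a decentralized framework for this purpose, in which every agent learns a local transition model. Their analysis extends the branched rollouts of Janner et al.[2] to the networked systems of Qu, Wierman and Li[3]. It bounds the error in the return by a weighted sum of the model error and the policy shift, and the rollout length moves weight between the two terms. They suggest that a model may help when its error is smaller than the policy shift. An upper bound for one rollout scheme, however, cannot show whether this is the true threshold, or how much another scheme could gain.

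The two sources of information are well studied separately. For a model alone, the simulation lemma[4] is known in a tight form[5]. For data alone, importance sampling[6] is unbiased, but its variance can grow exponentially with the number of decisions. Doubly robust and blended estimators[7,8] use a model to reduce this variance, and minimax bounds are known for bandits[9,10]. Factored structure helps when the problem decomposes across sub-actions[11], or when the local transition tables are small enough to be learned[12]. None of these results gives the best accuracy attainable from both sources in an interacting network with large local state spaces.

The closest algorithms correct a model with logged trajectories. They include the methods of Abbeel, Quigley and Ng[13], the counterfactual rollouts of Buesing et al.[14], and the on-policy corrections of Fröhlich et al.[15]. The last work proves an upper bound under Lipschitz assumptions, and bounds the one-step error by the smaller of a policy-variance term and a model-error term. The principle of replaying data and using the model only for departures from it comes from this literature. We are not aware of a matching finite-sample lower bound for it.

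Here we give upper and lower bounds whose exponents match in $\varepsilon_m$, $\varepsilon_\pi$ and $\log N$. We treat independent networked systems of bounded degree, under the ratio condition that proximal policy optimization[16] is designed to encourage. Firstly, we let each agent branch at its own time, which replaces the sum of the two errors by their product. Secondly, we construct systems whose return is almost invisible under uniform exploration, although it concerns a policy that is almost uniform. Thirdly, we combine locally branched rollouts with signed weights to reach this lower bound up to logarithmic factors.

Several tools are borrowed. Local branching is related to disagreement percolation[17] and dynamic sampling[18]. Adding noise and extrapolating back to zero is used in measurement-error statistics[19] and quantum error mitigation[20]. The lower bound uses contexts that never repeat, as in ref. [10], a soft-covering argument in the manner of Wyner[21], and observations that only eliminate candidates, as in zero-error list decoding[22].

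## Locally Branched Rollouts

A branched rollout hands the whole network over to the model at a common time. After a small policy update, however, most agents could have kept their logged actions, and their logged transitions remain exact samples from the environment. Algorithm 1 keeps these samples. An agent turns to its model only when a possible change of action has reached it.

Let $\mathcal N_i$ consist of agent $i$ and its neighbors. Write $\pi_D$ for the data-collecting policy, $\pi$ for the evaluated policy and $\hat p_i$ for the local model.

**Algorithm 1** Locally branched rollout

1. Take one logged trajectory $(s^t,a^t)_{t\ge0}$ and start the simulation at $s^0$.
2. For $t=0,1,\dots$, every agent $i$ performs steps 3–6.
3. Mark $(i,t)$ with probability $1-(1-2\varepsilon_\pi)\,\pi_i(a_i^t|s^t_{\mathcal N_i})/\pi_{D,i}(a_i^t|s^t_{\mathcal N_i})$, evaluated on the logged values.
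4. Call $i$ *branched* at time $t$ if $(i,t)$ is marked or a member of $\mathcal N_i$ was branched at time $t-1$.
5. If $i$ is not branched, copy its logged action and next state. Otherwise draw them from $\pi_i$ and $\hat p_i$, using the simulated states.
6. Send the simulated next state and the branching bit to the neighbors.

Each message is one bit longer than in an ordinary decentralized rollout.

**Extrapolation.** With more trajectories, variance can be traded for bias. Early in a rollout few agents have branched, and we extrapolate in the marking rate down to zero. Later most agents have branched, but few of their transitions can still reach a given reward. We correct those transitions by a truncated inclusion–exclusion formula. Supplementary Section 3 gives the estimator.

## Results

The formal assumptions and statements are given in Methods. The comparisons below concern worst-case guarantees under those assumptions.

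**Rollout length.** Let $\mathcal N_i^k$ be the set of agents within $k$ hops of $i$, and put $\Gamma_i=\sum_{k\ge0}\gamma^k|\mathcal N_i^k|$. For rewards in $[0,1]$ and every rollout length, the bound in Theorem 2 of ref. [1] is at least

$$\frac{2\gamma\min\{\varepsilon_m,\varepsilon_\pi\}}{1-\gamma}\cdot\frac1n\sum_i\Gamma_i .$$

The bias bound for Algorithm 1 is proportional to $\varepsilon_m\varepsilon_\pi$ (Theorem 1). It is smaller whenever $\max\{\varepsilon_m,\varepsilon_\pi\}\max_i\Gamma_i<\gamma$.

**When a model helps.** On networks of degree at most $b+1$ with $\gamma b>1$, the guarantees are as follows, up to powers of $\log K$.

| Information used | Error guarantee |
|---|---|
| Model alone | $\varepsilon_m^{\beta}$ |
| Data alone, by local importance sampling | $(\varepsilon_\pi^2/\log N)^\beta$ |
| Both, optimally (Corollary 1) | $(\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}/\log N)^\beta$ |

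If $\varepsilon_m\ge\varepsilon_\pi$, no estimator gains more than logarithmic factors from the model. If $\varepsilon_m<\varepsilon_\pi$, the gain is $(\varepsilon_m/\varepsilon_\pi)^\beta$. The threshold suggested in ref. [1] is therefore correct on this class of networks, although the additive bound from which it was inferred is not optimal. For example, when $\varepsilon_m=\varepsilon_\pi^2$ and $N$ is a sufficiently large polynomial, the first two rows give $\varepsilon_\pi^{2\beta}$ and the optimum is $\varepsilon_\pi^{3\beta}$.

**Number of trajectories.** For a single joint decision of $n$ agents, importance sampling achieves constant accuracy with $\exp(O(1+n\varepsilon_\pi^2))$ samples. A model with $\varepsilon_m<\varepsilon_\pi$ lowers the growing part of the exponent to order $n\varepsilon_\pi\varepsilon_m$, and no further (Theorem 4).

## Discussion

These results show that local models and logged data can compensate for each other's errors, and they quantify the limit of this compensation. Full coverage of the local actions does not remove the limit. On the hardest networks, additional data reduce the error only as a power of $\log N$.

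The lower bound uses very large local state spaces and an initial state that is correlated across agents. It does not preclude faster rates for small transition tables or smooth parametric models. Our two bounds match on networks of logarithmic diameter. They remain valid on rings and grids, but we do not claim that they match there. A gap of $(\log K)^{3+\beta}$ also remains. Algorithm 1 is simple to implement, whereas the extrapolated estimator serves to establish the rate.

## Methods

### Networked MDP

The $n$ agents are the vertices of an undirected graph $\mathcal G$ with distance $d$. Agent $i$ has finite state and action sets and a reward $r_i(s_i,a_i)\in[0,1]$. As in Theorems 1 and 2 of ref. [1], the environment is an independent networked system and policies are local:

$$p(s'|s,a)=\prod_i p_i(s_i'|s_{\mathcal N_i},a_i),\qquad \pi(a|s)=\prod_i\pi_i(a_i|s_{\mathcal N_i}).$$

The initial state has an arbitrary distribution. For $\gamma\in(0,1)$, the return is

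$$\eta^p[\pi]=\frac1n\sum_i\sum_{t\ge0}\gamma^t\,\mathbb E\, r_i(s_i^t,a_i^t).$$

Throughout, $0<\varepsilon_\pi\le1/4$ and $0<\varepsilon_m\le1/2$, and logarithms are natural. For every agent and every local input $(x,a)$, we assume

$$|\pi_i(a|x)-\pi_{D,i}(a|x)|\le2\varepsilon_\pi\,\pi_{D,i}(a|x),\tag{1}$$

$$D_{TV}\big(p_i(\cdot|x,a),\hat p_i(\cdot|x,a)\big)\le\varepsilon_m.\tag{2}$$

Condition (1) implies the condition $D_{TV}(\pi_i,\pi_{D,i})\le\varepsilon_\pi$ of ref. [1]. Our lower bounds thus apply in that setting too. Our upper bounds use (1).

**Definition 1.** *An instance consists of the state and action sets, rewards, initial distribution, local models $\hat p_i$, and policies satisfying (1). An estimator knows the graph, the parameters and the instance, and observes $N$ independent complete trajectories generated by $p$ and $\pi_D$. It may be randomized and centralized. The minimax error is*

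$$R_N(\mathcal G)=\sup_{\text{instance}}\ \inf_{\hat\eta}\ \sup_{p\text{ satisfying (2)}}\mathbb E\,\big|\hat\eta-\eta^p[\pi]\big|.$$

### Bias of Local Branching

**Theorem 1.** *On any graph, under (1) and (2), the expected return $\eta^{\mathrm{loc}}[\pi]$ of Algorithm 1 satisfies*

$$\big|\eta^p[\pi]-\eta^{\mathrm{loc}}[\pi]\big|\le\frac{2\varepsilon_\pi\varepsilon_m}{1-\gamma}\cdot\frac1n\sum_i\Gamma_i^2.$$

The proof is in Supplementary Section 1.

**Remark 1.** In a $\xi$-dependent system[1], the true kernel is within total variation $\xi$, at every input, of an independent system satisfying (2). Replacing one kernel by the other changes the law of the first $t$ transitions by at most $t\xi$, under either policy. Theorem 1 therefore holds with the additional term $2\gamma\xi/(1-\gamma)^2$. We make no such claim for the extrapolated estimator.

### Minimax Error

The next result applies to every estimator. Its proof is in Supplementary Section 2.

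**Theorem 2.** *Let $\mathcal G$ be any graph, let $N\ge1$, and let $J$ be a set of agents with*

$$|J|\ge\frac{6\log(24N)}{\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}}.\tag{3}$$

*Then*

$$R_N(\mathcal G)\ge\frac1{4(1-\gamma)}\cdot\frac1n\sum_i\gamma^{\,1+\max_{j\in J}d(i,j)}.$$

*This holds already for an instance with binary actions and uniform $\pi_D$.*

For an integer $b\ge2$ and for $N\ge2$, define

$$K=\frac{\log N}{\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}},\qquad\beta=\frac{\log(1/\gamma)}{\log b}.$$

**Theorem 3.** *Suppose $\gamma b>1$ and $N\ge K^4$. Every graph of maximum degree at most $b+1$ satisfies*

$$R_N(\mathcal G)\le C(\log K)^3K^{-\beta},$$

*where $C$ depends only on $b$ and $\gamma$. Each agent's contribution to the return is estimated from records within $O(\log K)$ hops.*

The condition $\gamma b>1$ holds for every $\gamma>1/2$.

**Corollary 1.** *Under the assumptions of Theorem 3, there are $c,C>0$ depending only on $b$ and $\gamma$ such that*

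$$c\,(K\log K)^{-\beta}\le\sup_{\mathcal G:\ \text{degree}\le b+1}R_N(\mathcal G)\le C(\log K)^3K^{-\beta}.$$

Both proofs are in Supplementary Section 4.

### A Single Joint Decision

In the one-step problem, all $n$ agents act once. The goal is to estimate the mean under $(p,\pi)$ of a known payoff $g(s^0,a^0,s^1)\in[0,1]$. Let $N^*$ be the least positive integer for which the minimax error is at most $1/5$. This error is defined as in Definition 1, with $g$ included in the instance.

**Theorem 4.** *Put $x=n\varepsilon_\pi\min\{\varepsilon_\pi,\varepsilon_m\}$. For an absolute constant $C$,*

$$\tfrac1{24}\,e^{x/6}\le N^*\le e^{C(x+1)}.$$

The proof is in Supplementary Section 5.

## Supplementary Information

### 1. Hybrid systems and proof of Theorem 1

Put $\delta=2\varepsilon_\pi\le1/2$. At the *site* $(i,t)$, agent $i$ draws $a_i^t$ and then $s_i^{t+1}$. Order the sites by

$$(j,\tau)\preceq(i,t)\iff d(i,j)\le t-\tau.$$

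Let ${\downarrow}S$ be the set of sites below or equal to a member of $S$, and write ${\downarrow}v={\downarrow}\{v\}$. Call $S$ *closed* if ${\downarrow}S=S$. The variables at a closed set of sites can be generated from $s^0$ without generating any other site.

Fix a site $o=(i,t)$ and its cone $\Lambda={\downarrow}o$. For $C\subseteq\Lambda$, let $F(C)$ be the mean of $r_i(s_i^t,a_i^t)$ under $\pi$ when the transitions in $C$ use $p$ and all others use $\hat p$. The quantity to be estimated is $F(\Lambda)$. A *$\lambda$-random* subset contains each site independently with probability $\lambda$.

**Lemma 1.** *Let $B$ be an $\varepsilon_m$-random subset of $\Lambda$. There are functions $F_B$ with values in $[0,1]$ such that $F(C)=\mathbb E\,F_B(C\cap B)$ for all $C$.*

*Proof.* By (2), the pointwise minimum of $p_j$ and $\hat p_j$ has mass at least $1-\varepsilon_m$ at every input. Hence there are kernels $c_j,u_j,\hat u_j$ with

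$$p_j=(1-\varepsilon_m)c_j+\varepsilon_mu_j,\qquad \hat p_j=(1-\varepsilon_m)c_j+\varepsilon_m\hat u_j.$$

Draw $B$ first. Use $c_j$ outside $B$, $u_j$ on $B\cap C$, and $\hat u_j$ on $B\setminus C$. Let $F_B(C\cap B)$ be the conditional mean reward. ∎

For $M\subseteq\Lambda$, define the closed set

$$C_M=\{v\in\Lambda:\ {\downarrow}v\cap M=\emptyset\}.$$

When $M$ is the set of marks, $C_M$ is the set of unbranched sites.

**Lemma 2.** *The marks of Algorithm 1 in $\Lambda$ form a $\delta$-random set $M$. Fix $P\subseteq\Lambda$, and let $C$ be a closed subset of $C_{M\setminus P}$ that is a known function of $M\setminus P$. From one logged trajectory one can compute an unbiased estimator of $\mathbb E\,F(C)$ with values in $[0,e^{2\delta|P|}]$.*

*Proof.* By (1), $(1-\delta)\pi_j\le\pi_{D,j}$, so the marking probabilities are valid. Given the past, the probability that a site with input $x$ is unmarked and has action $a$ is $(1-\delta)\pi_j(a|x)$.

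The marked trajectory can therefore be generated as follows. First draw independent marks of rate $\delta$. Then run $p$, drawing actions from $\pi_j$ at unmarked sites and from $(\pi_{D,j}-(1-\delta)\pi_j)/\delta$ at marked sites. Given $M$, the initial state and the logged variables on $C_M$ thus have their law under $(p,\pi)$.

If $M\cap P\ne\emptyset$, output $0$. Otherwise $C\subseteq C_M$. Keep $s^0$ and the logged variables on $C$, and generate the remaining sites in time order from $\pi$ and $\hat p$. The reward at $o$ has conditional mean $F(C)$. Output it multiplied by $(1-\delta)^{-|P|}\le e^{2\delta|P|}$. This estimator is unbiased because $M\cap P$ and $M\setminus P$ are independent. ∎

*Proof of Theorem 1.* Algorithm 1 is the case $P=\emptyset$, $C=C_M$. By Lemma 1, with $B$ independent of $M$,

$$|F(\Lambda)-\mathbb E F(C_M)|\le\Pr(B\not\subseteq C_M)\le\varepsilon_m\delta\sum_{v\in\Lambda}|{\downarrow}v|.\tag{4}$$

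The last sum counts chains $u\preceq v\preceq o$. Fix the agents $j,k,i$ at these three sites. Summing the discount at $o$ over the three times gives $\gamma^{d(j,k)+d(k,i)}/(1-\gamma)^3$. Now sum over the agents, divide by $n$, and use $\sum_j\gamma^{d(j,k)}=(1-\gamma)\Gamma_k$. ∎

### 2. Proof of Theorem 2

The environment hides a label. Each agent that plays action $1$ eliminates about an $\varepsilon_m$-fraction of the wrong labels. Under $\pi_D$, so many labels survive that the hidden one leaves almost no trace. Under $\pi$, about $\varepsilon_\pi|J|$ more agents play $1$, and the hidden label is typically the only survivor.

**Parameters.** Put $k=|J|$. By (3),

$$k\varepsilon_\pi^2\ge6\log(24N),\qquad k\varepsilon_\pi\varepsilon_m\ge6\log(24N).\tag{5}$$

In every state, each agent plays $1$ with probability $1/2$ under $\pi_D$ and $1/2+\varepsilon_\pi$ under $\pi$. This satisfies (1). Let

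$$A=\sum_{j\in J}a_j^0,\qquad A_0=k\Big(\frac12+\frac{\varepsilon_\pi}3\Big),\qquad A_1=k\Big(\frac12+\frac{2\varepsilon_\pi}3\Big).$$

Hoeffding's inequality and (5) give

$$\max\Big\{\Pr_{\pi_D}(A>A_0),\ \Pr_\pi(A<A_1)\Big\}\le e^{-2k\varepsilon_\pi^2/9}\le\frac1{24N}.\tag{6}$$

Write $q(y)=(1-\varepsilon_m)^y$ and $h=\lfloor1/(8q(A_1))\rfloor$. Since $1/q(A_1)\ge e^{k\varepsilon_m/2}\ge8$,

$$1/16\le h\,q(A_1)\le1/8.\tag{7}$$

A *label* is an element of $\{0,1\}\times\{1,\dots,h\}$, and its first coordinate is its *type*.

**Model and rewards.** A local state is either a tag in $\{1,\dots,U\}$, where $U=12N^2$, or a table with at most one entry for each $j\in J$. Initially all agents hold the same uniformly random tag $u$.

An agent $j\in J$ holding a tag draws a set $Z_j$ of labels. Under $\hat p$, each label belongs to $Z_j$ independently with probability $\varepsilon_m$. The agent's next state is the table with the single entry $(j,a_j,Z_j)$. An agent outside $J$ holding a tag moves to the empty table. An agent holding a table merges it with its neighbors' tables. Conflicting entries never occur along a trajectory, and are resolved by any fixed rule.

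A label *survives* if it belongs to no $Z_j$ with $a_j^0=1$. An agent receives reward $1$ if its table is complete and a label of type $1$ survives, and receives $0$ otherwise. The table of agent $i$ is complete from time $1+\max_{j\in J}d(i,j)$ onward. The return is therefore $W\Pr_\pi(\text{a label of type 1 survives})$, where

$$W=\frac1{n(1-\gamma)}\sum_i\gamma^{\,1+\max_{j\in J}d(i,j)}.$$

**Environments.** For $\sigma\in\{0,1\}$ and $\theta:\{1,\dots,U\}\to\{1,\dots,h\}$, define $p^{\sigma,\theta}$ by one change to $\hat p$. When $j\in J$ holds tag $u$ and plays $1$, the label $(\sigma,\theta(u))$ is omitted from $Z_j$. This is an independent networked system satisfying (2).

The hidden label $(\sigma,\theta(u))$ always survives, so the return is $\eta_1=W$ when $\sigma=1$. When $\sigma=0$, each label of type $1$ survives with conditional probability $q(A)$. The return $\eta_0$ then does not depend on $\theta$, and by (6) and (7),

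$$\eta_0\le W\Big(\frac1{24N}+h\,q(A_1)\Big)\le\frac W4.$$

**Indistinguishability.** Choose $\theta$ uniformly, and let $\mathbb P_\sigma$ be the resulting law of the data. After the first step, the transitions are deterministic and the actions are fair coins. It therefore suffices to compare first steps.

The $N$ tags have the same law for both values of $\sigma$, and two of them coincide with probability at most $N^2/U=1/12$. Condition on distinct tags. The $N$ records are then independent, each with a uniformly chosen hidden label of type $\sigma$.

Consider one record and condition on its actions. For a fixed hidden label, the likelihood ratio against $\hat p$ is $\mathbf 1\{\text{that label survives}\}/q(A)$. Averaging over the label gives

$$\frac{X_\sigma}{h\,q(A)},$$

where $X_\sigma$ is the number of survivors of type $\sigma$. Under $\hat p$, this number is binomial with parameters $h$ and $q(A)$. By Cauchy–Schwarz, the conditional total variation distance from the model's law is at most $\frac12(h\,q(A))^{-1/2}$. If $A\le A_0$, then (5) and (7) give

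$$h\,q(A)\ge\frac{q(A_0)}{16\,q(A_1)}\ge\frac{e^{k\varepsilon_\pi\varepsilon_m/3}}{16}\ge\frac{(24N)^2}{16}.$$

Together with (6), this shows that one record is within $2/(24N)+1/(24N)=1/(8N)$ of the model's law. All $N$ records are then within $1/8$ of it, for either $\sigma$. Hence

$$D_{TV}(\mathbb P_0,\mathbb P_1)\le\frac1{12}+\frac28=\frac13.$$

Finally, integrate $|\hat\eta-\eta_0|+|\hat\eta-\eta_1|\ge3W/4$ against $\min\{\mathbb P_0,\mathbb P_1\}$. The two average risks sum to at least $W/2$. Some $p^{\sigma,\theta}$ therefore has risk at least $W/4$. ∎

### 3. The extrapolated estimator

Assume that the degree is at most $b+1$, with $b\ge2$, so that $|\mathcal N_j^k|\le3b^k$. Fix $o=(i,t)$, and let $\Lambda_\tau$ be the layer of its cone at time $\tau$. Then

$$|\Lambda_\tau|\le3b^{t-\tau},\qquad |{\downarrow}v|\le6b^\tau\quad(v\in\Lambda_\tau),\qquad \sum_{v\in\Lambda}|{\downarrow}v|\le18(t+1)b^t.\tag{8}$$

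**Lemma 3.** *Let $m\ge1$ be an integer, and put $\rho=144\,\delta\varepsilon_mb^t/m$ and $c_b=10+3\log b$. If $(t+3)\rho\le1/8$, there is a randomized statistic $Y$ of one logged trajectory such that, for every $p$ satisfying (2),*

$$|Y|\le e^{c_b(t+1)m},\qquad|\mathbb EY-F(\Lambda)|\le4(t+1)\rho+e^{-m/2}.$$

*Proof.* For a set function $\psi$ and disjoint sets $S$ and $C$, write

$$\Delta_S\psi(C)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\psi(C\cup R).$$

The difference $\Delta_S$ of the function $C\mapsto F_B(C\cap B)$ vanishes unless $S\subseteq B$. Lemma 1 thus gives

$$|\Delta_SF(C)|\le(2\varepsilon_m)^{|S|}.\tag{9}$$

Call layer $\tau$ *early* if $24\delta b^\tau\le1$, and *late* otherwise. Let $\Lambda^{\mathrm e}$ be the union of the early layers, which is closed. For a late layer, put

$$y_\tau=\frac m{24\delta b^\tau}<m,\qquad k_\tau=\lfloor y_\tau\rfloor,\qquad L_\tau=2\varepsilon_m|\Lambda_\tau|.$$

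By (8) and $b\ge2$,

$$L_\tau\le\rho y_\tau,\qquad\sum_{\tau'\ge\tau}L_{\tau'}\le2\rho y_\tau.\tag{10}$$

A set $S$ of late sites is *admissible* if its members are pairwise incomparable and $|S\cap\Lambda_\tau|\le k_\tau$ for every late $\tau$. The empty set is admissible. The strict past $S^\circ={\downarrow}S\setminus S$ of an admissible set is closed. By (8) and (10),

$$|S|\le2m,\qquad\delta|{\downarrow}S|\le\frac{(t+1)m}4,\qquad\sum_{S\text{ admissible}}(2\varepsilon_m)^{|S|}\le e^{2\rho m}.\tag{11}$$

**Step 1: expanding the late layers.** Let $\Lambda_{<\tau}$ be the union of the layers before $\tau$. For late $\tau$, and for $\tau=t+1$, define

$$\Phi_\tau=\sum_{\substack{S\text{ admissible}\\ S\cap\Lambda_{<\tau}=\emptyset}}\Delta_SF(S^\circ\cup\Lambda_{<\tau}).$$

Then $\Phi_{t+1}=F(\Lambda)$. For late $\tau$ and any $S$ appearing in $\Phi_{\tau+1}$, inclusion–exclusion gives

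$$\Delta_SF(S^\circ\cup\Lambda_{<\tau+1})=\sum_{Q\subseteq\Lambda_\tau\setminus S^\circ}\Delta_{S\cup Q}F(S^\circ\cup\Lambda_{<\tau}).$$

These $Q$ are exactly the subsets of $\Lambda_\tau$ for which the members of $S\cup Q$ are pairwise incomparable. They also satisfy $(S\cup Q)^\circ\cup\Lambda_{<\tau}=S^\circ\cup\Lambda_{<\tau}$. The terms with $|Q|\le k_\tau$, summed over $S$, therefore make up $\Phi_\tau$. By (9), (10) and $y_\tau\le k_\tau+1$, the remaining terms give

$$
\begin{aligned}
|\Phi_{\tau+1}-\Phi_\tau|
&\le\exp\Big(\sum_{\tau'>\tau}L_{\tau'}\Big)\sum_{l>k_\tau}\frac{L_\tau^l}{l!}\\
&\le\exp\Big(\sum_{\tau'\ge\tau}L_{\tau'}\Big)\frac{L_\tau^{k_\tau+1}}{(k_\tau+1)!}
\le\big(e^{1+2\rho}\rho\big)^{k_\tau+1}\le4\rho.
\end{aligned}
$$

Summing over the late layers, we obtain

$$\Big|F(\Lambda)-\sum_{S\text{ admissible}}\Delta_SF(S^\circ\cup\Lambda^{\mathrm e})\Big|\le4(t+1)\rho.\tag{12}$$

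**Step 2: extrapolating in the early layers.** For admissible $S$ and $M\subseteq\Lambda$, define

$$\varphi_S(M)=\Delta_SF\big(S^\circ\cup(\Lambda^{\mathrm e}\cap C_{M\setminus{\downarrow}S})\big),\qquad f_S(\lambda)=\mathbb E\,\varphi_S(M_\lambda),$$

where $M_\lambda$ is $\lambda$-random. The summand in (12) is $f_S(0)$. The expectation is multilinear in the inclusion probabilities of the individual sites, so

$$\frac{f_S^{(l)}(\lambda)}{l!}=\sum_{T\subseteq\Lambda,\ |T|=l}\mathbb E\,\Delta_T\varphi_S(M_\lambda\setminus T).\tag{13}$$

Apply Lemma 1. For fixed $B$, the contribution to $\varphi_S(M)$ is bounded in absolute value by $2^{|S|}\mathbf 1\{S\subseteq B\}$. It depends on $M$ only through $M\cap{\downarrow}(B\cap\Lambda^{\mathrm e})$. Put $X=|{\downarrow}(B\cap\Lambda^{\mathrm e})|$. Since $S$ consists of late sites, $X$ is independent of the event $S\subseteq B$. Hence, for $\lambda\in[0,1]$,

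$$\frac{|f_S^{(m)}(\lambda)|}{m!}\le(2\varepsilon_m)^{|S|}2^m\,\mathbb E\binom Xm\le(2\varepsilon_m)^{|S|}2^m(4\delta)^{-m}\,\mathbb E\,e^{4\delta X}.$$

Every early site $v$ has $4\delta|{\downarrow}v|\le1$. Using $e^y-1\le2y$ on $[0,1]$ and (8),

$$\mathbb E\,e^{4\delta X}\le\prod_{v\in\Lambda^{\mathrm e}}\Big(1+\varepsilon_m\big(e^{4\delta|{\downarrow}v|}-1\big)\Big)\le\exp\Big(8\delta\varepsilon_m\sum_{v\in\Lambda}|{\downarrow}v|\Big)\le e^{(t+1)\rho m}.$$

Expand each $f_S(0)$ around $\delta$ through order $m-1$. By (13), the Taylor polynomials sum to

$$\Psi=\sum_{S\text{ admissible}}\ \sum_{T\subseteq\Lambda,\ |T|<m}(-\delta)^{|T|}\,\mathbb E\,\Delta_T\varphi_S(M_\delta\setminus T).$$

Taylor's theorem, (11) and $(t+3)\rho\le1/8$ give

$$\Big|\Psi-\sum_Sf_S(0)\Big|\le2^{-m}e^{(t+3)\rho m}\le e^{-m/2}.\tag{14}$$

**Step 3: estimating $\Psi$.** Expand both differences in $\Psi$. Each term is indexed by $(S,R,T,T')$ with $R\subseteq S$ and $T'\subseteq T$. It equals a coefficient of absolute value at most $1$ times $\mathbb EF(C)$, where $M$ is $\delta$-random and

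$$C=R\cup S^\circ\cup(\Lambda^{\mathrm e}\cap C_{M'}),\qquad M'=\big((M\setminus T)\cup T'\big)\setminus{\downarrow}S.$$

Put $P={\downarrow}S\cup T$. The set $C$ is closed and is a function of $M\setminus P$. It is contained in $C_{M\setminus P}$, because ${\downarrow}S$ is disjoint from $M\setminus P$ and $M'\supseteq M\setminus P$. By Lemma 2 and (11), the term has an unbiased estimator bounded in absolute value by

$$e^{2\delta|P|}\le e^{(t+3)m/2}.$$

Let $Y$ be the sum of these estimators, all computed from the same trajectory. There are at most $(2|\Lambda|+1)^{3m}\le(13b^t)^{3m}$ terms, so $|Y|\le e^{c_b(t+1)m}$. Since $\mathbb EY=\Psi$, the bias bound follows from (12) and (14). ∎

### 4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\ell=\log K\ge1$ and $t_*=\lfloor\log_bK\rfloor$. The symbol $\lesssim$ hides constants depending only on $b$ and $\gamma$. We claim that for every site $(i,t)$ with $t\le t_*$, the mean reward $F(\Lambda)$ can be estimated with mean absolute error

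$$\lesssim\ell^3b^t/K.\tag{15}$$

**Case 1: $\varepsilon_m\ge\varepsilon_\pi$.** Here $K=\log N/\varepsilon_\pi^2$. If $b^t>K/48$, output $0$. Otherwise, multiply the logged reward by the product of the ratios $\pi_j/\pi_{D,j}$ over $\Lambda$. This statistic is unbiased because $\Lambda$ is closed. Each ratio has conditional mean $1$ and lies in $[1-\delta,1+\delta]$, so the second moment is at most

$$(1+\delta^2)^{|\Lambda|}\le e^{24\varepsilon_\pi^2b^t}\le\sqrt N.$$

The average over the trajectories has error at most $N^{-1/4}\le1/K$.

In the remaining cases $\varepsilon_m<\varepsilon_\pi$, so $\varepsilon_\pi\varepsilon_m=\log N/K$. Put

$$m=\Big\lfloor\frac{\log N}{4c_b(t_*+1)}\Big\rfloor.$$

**Case 2: $m<2\ell$.** Then $\log N\lesssim\ell^2$. Average the rewards produced by Algorithm 1. By (4) and (8), the error is at most

$$36(t+1)b^t\,\frac{\log N}K+N^{-1/2}\lesssim\frac{\ell^3b^t}K.$$

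**Case 3: $m\ge2\ell$.** Then $m\gtrsim\log N/\ell$, so the parameter in Lemma 3 satisfies $\rho\lesssim\ell b^t/K$. If $(t+3)\rho>1/8$, output $0$, whose error is at most $1\lesssim\ell^2b^t/K$. Otherwise, average the statistic of Lemma 3, which is bounded by $N^{1/4}$. The error is at most

$$4(t+1)\rho+e^{-m/2}+N^{-1/4}\lesssim\ell^2b^t/K.$$

This proves (15). Estimate all rewards after time $t_*$ by $0$. Since $\gamma=b^{-\beta}$ and $\gamma b>1$, the error in the return is

$$\lesssim\frac{\ell^3}K\sum_{t\le t_*}(\gamma b)^t+\gamma^{t_*+1}\lesssim\ell^3K^{-\beta}.$$

The estimators for agent $i$ use only records within $t_*+1$ hops. ∎

For the model alone, Lemma 1 gives $|F(\Lambda)-F(\emptyset)|\le\min\{1,6\varepsilon_mb^t\}$. The same summation gives the first row of the table in Results. Case 1 does not use the model and gives the second row.

*Proof of Corollary 1.* The upper bound is Theorem 3. For the lower bound, we use the following consequence of the theorem of Bollobás and Fernandez de la Vega[23]. For fixed $b\ge2$ and every sufficiently large even $n$, there is a $(b+1)$-regular graph on $n$ vertices with diameter at most $\log_b(n\log n)+O_b(1)$.

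Take the least such $n$ for which (3) holds with $J$ equal to the set of all agents. Then $n\lesssim K$, and Theorem 2 gives

$$R_N(\mathcal G)\gtrsim\gamma^{\operatorname{diam}\mathcal G}\gtrsim(n\log n)^{-\beta}\gtrsim(K\log K)^{-\beta}.\qquad∎$$

### 5. Proof of Theorem 4

**Lower bound.** Use the first step of the construction in Section 2, with $J$ equal to the set of all agents. Let $g$ indicate that a label of type $1$ survives. The same argument, with $W=1$, gives error at least $1/4$ whenever $N\le e^{x/6}/24$.

**Upper bound.** If $\varepsilon_m\ge\varepsilon_\pi$, importance sampling has second moment at most $(1+\delta^2)^n\le e^{4x}$. Thus $\lceil25e^{4x}\rceil$ samples suffice.

Suppose instead that $\varepsilon_m<\varepsilon_\pi$, so that $x=n\varepsilon_\pi\varepsilon_m$. Lemmas 1 and 2 hold with the same proofs when $\Lambda$ consists of the $n$ sites at time $0$ and $F$ is the mean payoff. Every subset of $\Lambda$ is now closed. Let

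$$f(\lambda)=\mathbb E\,F(\Lambda\setminus M_\lambda),$$

so the target is $f(0)$. By adding independent extra marks, we can estimate $f(\lambda)$ without bias, by a statistic in $[0,1]$, for any $\lambda\in[\delta,1]$. Lemma 1 and the derivative formula (13) give, for every $m\ge1$ and $\lambda\in[0,1]$,

$$\frac{|f^{(m)}(\lambda)|}{m!}\le2^m\,\mathbb E\binom{|B|}m\le\frac{(2n\varepsilon_m)^m}{m!}.$$

Take $m=\lceil44x\rceil+4$. Interpolate $f$ at the nodes $\lambda_l=\delta(1+l/m)$, $0\le l<m$, which lie in $[\delta,2\delta]\subseteq[\delta,1]$. The interpolation error at $0$ is at most

$$(2\delta)^m\frac{(2n\varepsilon_m)^m}{m!}\le\Big(\frac{8ex}m\Big)^m\le2^{-m}\le\frac1{16}.$$

The Lagrange weights $w_l$ at $0$ satisfy

$$\sum_l|w_l|=\sum_l\prod_{j\ne l}\frac{m+j}{|l-j|}\le\sum_l\frac{(2m)^{m-1}}{l!\,(m-1-l)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m.$$

Average the weighted statistic over $\lceil100(4e)^{2m}\rceil$ samples. Its mean absolute error is at most $1/16+1/10<1/5$, and the number of samples is at most $e^{C(x+1)}$. ∎
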